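# Almost Global Synchronization on the Stiefel Manifold Can Take Time exp(N^c)

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $p\le n-2$, the Kuramoto-like gradient flow on the Stiefel manifold $\mathsf{St}(p,n)$ reaches consensus from almost every initial state over every connected graph. This paper shows that the time needed can be stretched exponential in the number $N$ of agents. Fix such a pair $(p,n)$, any finite pattern of points on the manifold, and $\varepsilon>0$. For infinitely many $N$ we construct a complete graph with finely tuned real weights in $[1,N^\varepsilon]$. Agents that start independently and uniformly on this graph assemble the pattern, up to a symmetry and an error $\varepsilon$, and hold it until time $\exp(N^c)$. On spheres ($p=1$) this happens with probability tending to one. For $p\ge2$ it happens with probability at least $N^{-\varepsilon}$. In both cases, the expected synchronization time admits no bound that is polynomial in $N$ and the ratio of the weights.

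## I. Introduction

A consensus protocol for a large network must cope with initial states that are spread over the whole state space. Markdahl, Thunberg and Gonçalves [1] observe that results confined to a convex region scale badly, because $N$ uniformly distributed agents are exponentially unlikely to start in one. They propose almost global convergence as the remedy, and study it for the gradient flow of the quadratic disagreement function [2]. Almost global convergence makes the probability of eventual success independent of $N$. For the protocol to scale, the waiting time must also grow moderately with $N$.

The qualitative question is settled. All connected graphs synchronize almost globally on spheres of dimension at least two [3], and on $\mathsf{St}(p,n)$ for $p\le\frac{2n}3-1$ [1], [4]. McRae and Boumal [5] extend this to $p\le n-2$ and note that their analysis allows positive weights. That range is sharp [6]. Symmetry of the weights also matters, as the discrete-time counterexamples in [7] show. The positive results are proved by finding a direction of negative curvature at every equilibrium outside consensus, which gives no bound on the time.

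There are reasons to expect a polynomial bound. With equal all-to-all coupling on a sphere, the mean-field model synchronizes at an exponential rate [8], [9]. Gradient methods with added noise leave strict saddles quickly [10], [11], and for phase retrieval a random start suffices [12]. In the other direction, Du et al. [13] construct a function whose chain of saddles delays randomly initialized gradient descent exponentially, and Zuo [14] gives a planar version. Those functions are designed freely, along with their position relative to the initial distribution. Here the form of the function is fixed, every link is attractive, and the initial distribution is uniform. Exponentially long transients are also known for attention dynamics on spheres [15], where they come from exponentially weak interactions.

This paper shows that no polynomial bound exists, on any of the manifolds $\mathsf{St}(p,n)$ with $p\le n-2$. It fails even for complete graphs whose weights differ by a factor of at most $N^\varepsilon$. Moreover, the state in which the network lingers can be prescribed at will. On spheres, purely attractive symmetric coupling can thus turn almost all random initial states into a chosen pattern and keep it for time $\exp(N^c)$. Two restrictions apply. The weights are finely tuned real numbers, and for $p\ge2$ we prove the delay only with probability $N^{-\varepsilon}$.

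## II. Problem Formulation

### A. Preliminaries

Fix $1\le p\le n-2$. Give $E=\mathbb R^{n\times p}$ the Frobenius inner product and norm $|\cdot|$. Let $\mathcal M=\mathsf{St}(p,n)=\{S\in E: S^\top S=I\}$. The projection onto the tangent space at $S$ is
$$\Pi_SH=H-S\,\mathrm{sym}(S^\top H).$$

Let $\mathsf G$ be the compact group of invertible linear maps of $E$ that preserve $\mathcal M$. It contains the maps $S\mapsto QSQ'$ with $Q,Q'$ orthogonal. Only scalars commute with these maps, even if $Q,Q'$ are restricted to signed permutations. Hence $\mathsf G$ consists of isometries. Likewise $\mathbb E\,\Pi_S=\kappa I$ for uniform $S$, where $\kappa=\dim\mathcal M/np$.

The letters $c,C$ denote positive constants that do not depend on the size of the network and may change from line to line. We use three elementary facts.

First, if $\dot S=\Pi_SH$, $\dot S'=\Pi_{S'}H'$ and $\Delta=S-S'$, then
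$$\tfrac12\tfrac{d}{dt}|\Delta|^2=\langle\Delta,H-H'\rangle-\tfrac12\mathrm{tr}\big(\Delta^\top\Delta\ \mathrm{sym}(S^\top H+S'^\top H')\big).\tag{1}$$
This follows from $\mathrm{sym}(S^\top\Delta)=-\mathrm{sym}(S'^\top\Delta)=\frac12\Delta^\top\Delta$.

Second, fix $P\in\mathcal M$ and put $D=S+P$ and $A=I-\frac12SD^\top$. Since $D^\top D=2I+2\,\mathrm{sym}(S^\top P)$, we have $\Pi_SP=AD$. If $|H-P|\le\eta$, the least singular value $\sigma$ of $D$ therefore satisfies
$$\dot\sigma=\sigma(1-\sigma^2/4)+O(\eta)\tag{2}$$
almost everywhere. Say that $S$ is *captured* by $P$ if $\sigma\ge1.9$. For small $\eta$, a solution with $\sigma\ge C\eta$ is captured within time $C\log(1/\eta)$ and stays captured. By (1), two captured solutions with the same field $H$ approach each other at rate at least $1/2$.

Third, suppose that $\dot x=\mathcal F(x)+e(t)$, where $|e(t)|\le\eta e^{-\lambda t}$ and $\mathcal F$ is $\frac\lambda2$-Lipschitz with flow $\varphi_t$. Then $\varphi_{-t}(x(t))$ converges, and the exact solution $\tilde x$ that starts at the limit satisfies
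$$|x(t)-\tilde x(t)|\le 2\eta\lambda^{-1}e^{-\lambda t}.\tag{3}$$

### B. Distributed Control Design

For symmetric weights $a_{ij}\ge0$, the disagreement function is $U=\sum_{i<j}a_{ij}(p-\langle S_i,S_j\rangle)$. Consider its gradient flow
$$\mu_i\dot S_i=\Pi_{S_i}\sum_ja_{ij}S_j.\tag{4}$$
The protocol of [1], and the subject of our theorem, is the case $\mu_i=1$. Other *masses* $\mu_i$ occur only inside the proof, where we speak of nodes rather than agents.

### C. Synchronization Time and Patterns

**Definition 1.** The *synchronization time* $T_{\rm sync}$ is the least time after which all distances $|S_i-S_j|$ remain at most $1$.

**Definition 2.** A *pattern* is a list $Y_1,\dots,Y_q\in\mathcal M$, possibly with repetitions. Fix disjoint groups of agents $\mathcal V_1,\dots,\mathcal V_q$ of equal size that together contain at least $(1-\varepsilon)N$ agents. A configuration *displays* the pattern to accuracy $\varepsilon$ if some $g\in\mathsf G$ satisfies $|S_i-gY_k|\le\varepsilon$ for all $k$ and all $i\in\mathcal V_k$.

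**Example 3.** For linear consensus over a complete graph with weights at least $1$, the deviation from the mean decays at least as fast as $e^{-Nt}$, however the weights are chosen.

**Example 4.** Two antipodal agents never synchronize, and nearly antipodal agents take arbitrarily long. A bound on $T_{\rm sync}$ must therefore refer to a distribution of initial states.

### D. Problem Statement

Let the initial states be independent and uniform on $\mathcal M$, as in the discussion of scalability in [1]. We ask whether $T_{\rm sync}$ is bounded, with high probability or in expectation, by a polynomial in $N$ and the ratio of the weights. We also ask which patterns can appear before consensus.

## III. Main Result

We state the theorem and outline its proof. Sections III-A to III-G supply the details.

**Theorem 5.** *Let $1\le p\le n-2$. Fix a pattern and $\varepsilon\in(0,\frac12)$. There is a $c>0$ such that, for infinitely many $N$, there are groups $\mathcal V_k$ and real weights $a_{ij}\in[1,N^\varepsilon]$ on the complete graph with the following property. The solution of (4) with $\mu_i=1$ and independent uniform initial states displays the pattern to accuracy $\varepsilon$ at every time $t\in[1,\exp(N^c)]$, with probability at least*

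*(i) $1-N^{-c}$ if $p=1$,*

*(ii) $N^{-\varepsilon}$ if $p\ge2$.*

*In particular, the pattern $(Y,-Y)$ gives $\mathbb E\,T_{\rm sync}\ge N^{-\varepsilon}\exp(N^c)$ for every such pair $(p,n)$.*

*Outline of proof.* The unstable directions found in [1], [5] cannot be removed, so we reset them repeatedly. Section III-A constructs a model gradient flow with $K$ passages between saddles. Each passage turns the unwanted unstable directions into stable ones, and the waiting times grow geometrically. Sections III-B and III-C realize this model, to sufficient accuracy, in a network with masses whose size is polynomial in $K$. The heaviest nodes form the pattern.

It remains to bring this network to its starting configuration. We replace each node by a large population of agents. A population with random states has mean almost zero, so it exerts almost no force until it has synchronized internally. Populations that synchronize one layer after another therefore act as a feedforward circuit (Sections III-E and III-F). On a sphere, such a circuit can compute the starting configuration from random inputs (Section III-D). For $p\ge2$ we instead condition on a bounded number of inputs. Section III-G combines the parts. ∎

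**Remark 6.** The delay is not caused by a flat landscape. Let $p=1$ and $c_{ij}=\langle S_i,S_j\rangle$. As in [1], [3], sum the Hessian of $U$ over the fields $(\Pi_{S_i}e)_i$, with $e$ in an orthonormal basis. At any configuration the result is $-2\sum_{i<j}a_{ij}(1-c_{ij})(n-2-c_{ij})$. While $(Y,-Y)$ is displayed, the Hessian thus has an eigenvalue below $-cN$, and its norm is $O(N^{1+\varepsilon})$.

### A. A Chain of Saddles

Fix $\omega_1,\dots,\omega_d\in(0,1]$. We use variables $b\in\mathbb R^d$ and $z=(s,y,y',y'')$, where $s\in\mathbb R^2$, $y,y'\in\mathbb R^d$, and $y''$ has any fixed dimension. For $K\geq2$, let $\Omega=\{|z|\le2K,\ |b|\le1\}$.

**Lemma 7.** *There are $\delta,\epsilon_0>0$ and a point $x_0$, all independent of $K$, and smooth functions $W_\theta(z)$ with the following properties.*

*The parameter $\theta$ ranges over a compact convex subset of $[-\frac12,\frac12]^{O(K)}$, and $W_\theta$ is affine in $\theta$. Its coefficient functions are supported in $|z|\le2K$ and have $C^j$ norms $O_j(K)$.*

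*Let $\mathcal F_\theta$ be vector fields on $\Omega$ that depend continuously on $\theta$ in $C^4$. Suppose they are within $\delta$ in $C^4$ of the negative gradient of*
$$W_\theta(z)-\sum_i\omega_iy_ib_i.\tag{5}$$
*Then, for some $\theta$, every solution that starts within $\epsilon_0/10$ of $x_0$ remains in $\{|z|\le K+1,\ |b|\le\frac12\}$ for time $(3/2)^K$.*

Geometrically growing waiting times are the idea of [13]. The additional difficulty here is that $W_\theta$ may not depend on $b$.

*Proof. The model.* Join corners $o_0=0,o_1,\dots,o_K$ in the $s$-plane by unit steps taken alternately along the two axes. Near the step from $o_k$, let $u$ be the coordinate along the step and $v$ the other coordinate, both measured from $o_k$. Within distance $1/5$ of this step, put
$$W_\theta=-2k+\phi(u)+\tfrac12\psi(u)v^2+\tfrac12\sum_i(y_i,y_i')B_i(u)(y_i,y_i')^\top+5|y''|^2-\chi(u)\big\langle\theta_k^0+\theta_k^1y',(v,y)\big\rangle .$$
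Here $\theta_k^0\in\mathbb R^{1+d}$ and $\theta_k^1\in\mathbb R^{(1+d)\times d}$. The smooth coefficients satisfy:

- $\phi'<0$ on $(0,1)$;
- $\phi=-u^2/2$ and $\psi=10$ for $u\le\frac14$;
- $\phi=-2+5(u-1)^2$ and $\psi=-1$ for $u\ge\frac12$;
- the symmetric matrices $B_i$ equal $10I$ outside $(\frac14,\frac12)$;
- $\chi\ge0$ is a nonzero bump function supported in $(\frac12,\frac34)$.

The formulas for consecutive steps agree near their common corner. Cut $W_\theta$ off without changing it within distance $1/10$ of the steps.

Near each corner the gradient flow of (5) is linear. The coordinate $u$ expands at rate $1$. Each pair $(b_i,y_i)$ obeys $\dot b_i=\omega_iy_i$, $\dot y_i=\omega_ib_i-10y_i$. It has one unstable coordinate $\xi_i$, whose rate lies in $(0,0.1]$ and whose eigenvector has a nonzero $y_i$-component. All remaining coordinates, denoted $\zeta$, contract at rate at least $10$.

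For $\theta=0$ each step is an orbit. The linearization along it contains the blocks
$$\dot b_i=\omega_iy_i,\qquad(\dot y_i,\dot y_i')^\top=(\omega_ib_i,0)^\top-B_i\,(y_i,y_i')^\top.\tag{6}$$
Consider the time interval during which $u\in[\frac14,\frac12]$. On it, choose a smooth path $(y_i,y_i')$ in $\mathbb R^2\setminus\{0\}$ that begins as the unstable solution and ends as $(0,e^{-10t})$. Choose $\int y_i\,dt$ so that $b_i$ ends at $0$. This is possible because $y_i$ is unconstrained while $y_i'\ne0$.

A symmetric matrix can send a nonzero vector $x$ to any vector $h$: take $(hx^\top+xh^\top)/|x|^2-\langle h,x\rangle xx^\top/|x|^4$. Using this formula for $B_i-10I$ makes the chosen path a solution of (6). The passage now carries the unstable direction $\xi_i$ into the stable direction $y_i'$.

*The effect of $\theta$.* Put $u_0=1/100$. Fix a time $T_0$ in which the orbit from $(u,\xi,\zeta)=(u_0,0,0)$ comes within $u_0/2$ of the next corner. Let $g(\xi)\in\mathbb R^{1+d}$ be the unstable coordinates, at the next corner, of the time-$T_0$ image of $(u_0,\xi,0)$. Put $G(\theta_k)=(g(0),Dg(0))$. By construction, $G(0)=0$.

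The derivative $DG(0)$ is block triangular, since $\theta_k^1$ alone leaves the step invariant. The parameter $\theta_k^0$ forces $(v,y)$ by $\chi\theta_k^0$, so it changes $g(0)$ by an invertible diagonal map. On the support of $\chi$, the linearized solution that started along $\xi_j$ has only a $y_j'$-component, of constant sign. To first order, each entry of $\theta^1_k$ therefore changes only the corresponding entry of $Dg(0)$, with a nonzero factor. Hence $DG(0)$ is invertible. Restrict each $\theta_k$ to a ball of small radius $r_0$ on which $|\theta_k-DG(0)^{-1}G(\theta_k)|\le r_0/4$.

*Tuning the perturbed flow.* Near each corner, $\mathcal F_\theta$ has a hyperbolic equilibrium. Its local stable, unstable and one-dimensional strong unstable manifolds depend continuously on the field. They tend to those of the linear flow in $C^3$ as $\delta\to0$ [16]. Straighten them to $\{u=0,\xi=0\}$, $\{\zeta=0\}$ and $\{\xi=0,\zeta=0\}$. For small $\delta$, invariance of these sets gives
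$$|\dot u-u|\le0.01(|u|+|\xi|),\qquad\tfrac d{dt}|\xi|\le0.11|\xi|+|u||\zeta|,\qquad\tfrac d{dt}|\zeta|\le-9|\zeta|.\tag{7}$$

Define $G_k(\theta)$ like $G$, using $\mathcal F_\theta$ and the straightened coordinates. It is continuous in $\theta$, and it tends to $G(\theta_k)$ as $\delta\to0$, uniformly in $k$ and $K$. Put $\epsilon_{k+1}=\epsilon_k^{3/2}$. For small $\epsilon_0$ and $\delta$, the map
$$\theta_k\mapsto\theta_k-DG(0)^{-1}\big(G_k(\theta)-((\epsilon_{k+1},0),0)\big),\qquad0\le k<K,$$
sends the product of the balls into itself. By Brouwer's theorem it has a fixed point. For that $\theta$, the passage from $(u_0,\xi,\zeta)$ at $o_k$ arrives with unstable coordinates
$$(\epsilon_{k+1},0)+O(|\xi|^2+|\zeta|).\tag{8}$$

Suppose a solution is near $o_k$ with $|(u,\xi)-(\epsilon_k,0)|\le\epsilon_k/4$ and $|\zeta|\le u_0$. By (7), the inequality $|\xi|\le u$ persists, and $0.98u\le\dot u\le1.02u$. When $u$ reaches $u_0$, we have $|\xi|\le C\epsilon_k^{0.88}$ and $|\zeta|\le C\epsilon_k^8$. The error in (8) is then $O(\epsilon_k^{1.76})$. For small $\epsilon_0$ and $r_0$, the same hypothesis therefore holds at $o_{k+1}$.

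Let $x_0$ be the point $u=\epsilon_0$ on the first step, and choose $\delta$ last. The induction then starts, and the stay near $o_K$ alone lasts at least $(3/2)^K$. ∎

### B. Potentials Made from Attractive Links

A *gadget* consists of terminal nodes $X\in\mathcal M^r$, finitely many auxiliary nodes, and an energy
$$-\sum a_{ij}\langle S_i,S_j\rangle-\sum\langle h_i,S_i\rangle,\qquad a_{ij}\ge0,\quad h_i\in E.$$
It comes with a local minimizer in the auxiliary nodes that depends smoothly on $X\in\mathcal M^r$. Its *potential* is the energy at that minimizer, up to an additive constant. Its *size* is at most $R$ if the number of nodes, the weights and the fields $h_i$ are at most $R$, and the Hessian at the minimizer is at least $1/R$.

Gadgets can be added and multiplied by positive numbers; we discard terms with negligible coefficients. By the implicit function theorem, derivatives of the minimizer of any fixed order are at most $R^C$. Also, a change of the energy by $\eta\le R^{-C}$ in $C^{j+1}$ changes the potential by at most $R^C\eta$ in $C^j$. Finally, a terminal in which the potential has a local minimum with Hessian at least $1/R$ may be declared auxiliary. The size remains polynomial, by taking a Schur complement.

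**Lemma 8.** *Given $r$ and $j\geq2$, there are $j'$ and $C$ such that the following holds for large $R$. Every function on $\mathcal M^r$ with $C^{j'}$ norm at most $R$ is within $1/R$ in $C^j$ of the potential of a gadget of size $R^C$.*

The proof combines mediator gadgets, familiar from Hamiltonian complexity [17], with approximation by ridge functions, as in [18]. Call a family of functions *realizable* if it can be approximated in this way, at polynomial cost, for every fixed $j$.

*Proof. Step 1: products of projections.* Let $\mathcal K\subset\mathrm{End}(E)$ be the closed convex cone generated by all products $\Pi_{S_1}\cdots\Pi_{S_k}$. It is closed under multiplication and under conjugation by $\mathsf G$.

For a unit vector $u$, the tangent spaces at the points with $S^\top u=0$ intersect in $\{ux^\top:x\in\mathbb R^p\}$. Finitely many of them have the same intersection. By alternating projections, $\mathcal K$ contains the map $\Delta\mapsto uu^\top\Delta$. For three unit vectors at mutual angles of $120^\circ$, the product of these maps has trace $-p/8$. Averaging its conjugates shows that $-I\in\mathcal K$. Thus $\mathcal K$ is an algebra.

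Let $e_i$ and $f_i$ be the standard bases of $\mathbb R^n$ and $\mathbb R^p$, and put $E_0=[e_1,\dots,e_p]$. The first row of $\Pi_{E_0}(e_1x^\top)$ is $\frac12x^\top(I-f_1f_1^\top)$. Hence $\mathcal K$ contains the rank-one projection $\Delta\mapsto e_1e_1^\top\Delta f_1f_1^\top$. Its conjugates generate $\mathrm{End}(E)$, so $\mathcal K=\mathrm{End}(E)$.

*Step 2: bilinear forms.* Join auxiliary nodes $A_1,\dots,A_k$ in a path with a small weight $a$. Give them the fields $S_i-a(S_{i-1}+S_{i+1})$, where $S_0=S_{k+1}=0$. Then $(S_1,\dots,S_k)$ is a nondegenerate local minimizer. The corner block of the inverse Hessian $\mathcal G$ is
$$\mathcal G_{1k}=a^{k-1}\big(\Pi_{S_1}\cdots\Pi_{S_k}+O(a)\big).$$
Multiply this energy by $\Gamma^2$ and add $-\Gamma\langle X,A_1-S_1\rangle-\Gamma\langle X',A_k-S_k\rangle$. The potential becomes
$$-\langle X,\mathcal G_{1k}X'\rangle-\tfrac12\langle X,\mathcal G_{11}X\rangle-\tfrac12\langle X',\mathcal G_{kk}X'\rangle+O(1/\Gamma)$$
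in every $C^j$ norm.

Attach to $X$ alone the images of the path under all other pairs of signed permutations. The terms quadratic in $X$ then sum to a multiple of $|X|^2=p$, which is constant. Do the same for $X'$.

By Step 1, the convex cone generated by the blocks $\mathcal G_{1k}$ is dense, so it is all of $\mathrm{End}(E)$. A fixed finite list of paths generates it. Every bilinear form in $(X,X')$ is therefore realizable.

*Step 3: one nonlinear function.* Let $\ell(X)$ be affine and $\beta>0$. By Step 2 we can realize $-\langle A,\beta E_0+\ell(X)e_nf_1^\top\rangle$, with $A$ as an extra terminal. Up to a constant, its minimum over $A$ is $-\sqrt{\beta^2+\ell(X)^2}$, and the Hessian there is at least $\beta$. This function is thus realizable at a cost polynomial also in $1/\beta$.

*Step 4: all functions.* Let $\ell$ be a linear form of norm one, and let $g$ be smooth and concave. On the range of $\ell$,
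$$g(t)=(\text{affine function})-\int\rho(u)|t-u|\,du,$$
where $\rho\ge0$ is a smooth cutoff of $-g''/2$. Replacing $|t-u|$ by $\sqrt{\beta^2+(t-u)^2}$ causes an error $O(\beta\|\rho\|_{C^j})$ in $C^j$, since the derivatives can be placed on $\rho$. A Riemann sum with polynomially many terms now shows that $g(\ell)$ is realizable.

If $g$ is not concave, complete $\ell$ to an orthonormal system of linear forms and subtract a large multiple of the constant $|X|^2$. The result is a sum of concave functions of linear forms.

Finally, extend the given function smoothly and periodically to $E^r$, and truncate its Fourier series. For $j'$ large, polynomially many terms suffice, and each is a function of one linear form. ∎

### C. The Core Network

Choose a finite set $\mathcal Z=-\mathcal Z\subset\mathcal M$ such that every polynomial of degree at most two that vanishes on $\mathcal Z$ vanishes on $\mathcal M$. Then $\mathcal Z$ spans $E$, and every $h\in E$ is a nonnegative combination of its points with coefficients $O(|h|)$.

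The *frame* $F^*=(F^*_1,\dots,F^*_m)$ consists of $\mathcal Z$ and of so many copies of the pattern that $\mathcal Z$ makes up at most a fraction $\varepsilon/2$ of the list. There is a linear relation $\sum\rho_iF_i^*=0$ with all $\rho_i>0$. Add a large multiple of $\rho\rho^\top$ to the orthogonal projector onto the space of all linear relations. This gives a positive semidefinite matrix $(k_{ij})$ with positive entries whose range is that space.

Consider the form $\sum k_{ij}\langle b_i,b_j\rangle$ on the tangent space of $\mathcal M^m$ at $F^*$. It vanishes exactly when $b$ satisfies all the relations, that is, when $b_i=BF_i^*$ for a linear map $B$. In that case $\mathrm{sym}(S^\top B(S))$ vanishes on $\mathcal Z$ and hence on $\mathcal M$, so $e^{tB}\in\mathsf G$. The kernel of the form is thus the tangent space of the orbit $\mathsf GF^*$. Let $\omega_1,\dots,\omega_d$ be the nonzero eigenvalues, and scale $(k_{ij})$ so that they are at most $1$.

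The *core* has frame nodes $F\in\mathcal M^m$, nodes $X\in\mathcal M^{2m+1}$, and auxiliary nodes. Fix $X^*$ with first $m$ entries $F^*$. For small $\alpha$ and $\tau$, write
$$X=\exp_{X^*}(\alpha z),\qquad F=\exp_{F^*}(\tau b).$$
Choose orthonormal coordinates in which $\sum k_{ij}\langle z_i,b_j\rangle=\sum\omega_iy_ib_i$. There are enough further coordinates in $z$ to serve as $s$ and $y'$. The links are of three kinds.

1. Link $X_i$ and $F_j$ with weight $k_{ij}/(\alpha\tau)$. Because $\sum_jk_{ij}F_j^*=0$, the energy of these links is
$$-\frac1{\alpha\tau}\sum k_{ij}\langle X_i-F_i^*,F_j-F_j^*\rangle=-\sum\omega_iy_ib_i+O\big((\alpha+\tau)K^C\big).$$

2. Write $W_\theta=W_0+\sum\theta_iW_i=(W_0-\sum W_i)+\sum(1+\theta_i)W_i$. Realize each summand by Lemma 8 and apply the positive factors $1+\theta_i$. The weights are then continuous in $\theta$, and the minimizer at $F=F^*$ does not depend on $\theta$. Replace each external field by links to the frame that produce it when $F=F^*$.

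3. Link one more auxiliary node, the *hub*, to the frame so that its field at $F=F^*$ is a point $S^\dagger\in\mathcal M$. Take these weights to be positive affine functions of $S^\dagger$. We choose $S^\dagger$ later, and all bounds are uniform in it.

Choose first $\alpha$, then the gadgets, and then $\tau$. The *reduced energy* is the energy with the auxiliary nodes at their minimizer. Displacing the frame changes the potentials in items 2 and 3 by $O(\tau K^C)$. The reduced energy can therefore be made as close to (5) in $C^5$ as we wish, with $1/\alpha$, $1/\tau$ and the size of the core all at most $K^C$.

Give $X$ and $F$ the masses $\alpha^{-2}$ and $\tau^{-2}$, taken to be integers. The metric in $(z,b)$ is then nearly Euclidean.

The group $\mathsf G$ acts freely near $F^*$. We pass to the quotient by keeping $b$ orthogonal to the orbit, so that $b\in\mathbb R^d$. This subtracts an infinitesimal symmetry of size $O(\tau K^C)$ from the vector field, which changes $\dot z$ by $O(\tau K^C/\alpha)$. The leading term of $\dot b$ is already orthogonal to the orbit.

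Consequently, *modulo $\mathsf G$, the gradient flow of the reduced energy is within $\delta/2$ in $C^4$ of the model in Lemma 7.* Let $S^*$ be the configuration of the core with $(z,b)=x_0$ and the auxiliary nodes at their minimizer.

### D. An Orthonormal Basis from Random Vectors

In this section $p=1$. Write $\mathrm{nrm}(h)=h/|h|$. A *circuit* is a layered graph with nonnegative weights. Nodes in layer $0$ carry independent uniform unit vectors. Every other node carries $\mathrm{nrm}(h)$, where its *field* $h$ is the weighted sum of its neighbors in earlier layers.

**Lemma 9.** *For every small $\eta$ there is a circuit whose depth depends only on $n$, and whose number of nodes and weights are at most $\eta^{-C}$, with the following property. With probability at least $1-\eta$, all fields have norm at least $\eta^C$, and $2n$ output nodes lie within $\eta$ of $\pm ge_1,\dots,\pm ge_n$ for some $g\in\mathsf O(n)$.*

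*Proof.* The main task is to compute $-x$ from $x$ using positive weights.

Take fresh inputs $u,v,w,z_1,\dots,z_{n-2}$. Let $a_0=u,\dots,a_J=v,\dots,a_{2J}=w$ be the normalized, equally spaced points of the segments $[u,v]$ and $[v,w]$. These are values of circuit nodes. Let $Q_i$ be the projection onto the line orthogonal to $a_i,z_1,\dots,z_{n-2}$. It is the limit of the powers of $\Pi_{a_i}\Pi_{z_1}\cdots\Pi_{z_{n-2}}$. Put $a=\mathrm{nrm}(u+w/2)$.

Suppose that $w=-u$, so that $a=u$. The lines then make half a turn in the plane orthogonal to the $z_i$, in steps that almost surely tend to zero as $J\to\infty$. Hence
$$\mathrm{tr}(Q_{2J}\cdots Q_0\Pi_a)\to-1 .$$
By dominated convergence, there is a fixed finite product $T$ of projections at circuit nodes for which $\mathbb E[\mathrm{tr}(T\Pi_a)\mid u,w]$ is negative at and near $w=-u$. The weight $|u+w/2|^{-k}$ concentrates there as $k\to\infty$. So, for some fixed $k$,
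$$\mathcal J=|u+w/2|^{-k}\,T\Pi_a\quad\text{satisfies}\quad\mathbb E\,\mathrm{tr}\,\mathcal J<0.$$

Let $h_1,\dots,h_r$ consist of $k$ copies of $u+w/2$, followed by the nodes occurring in $T$ in their order of application. All have norm at least $1/2$. Put $x_0=x$ and $x_i=\mathrm{nrm}(h_i+\beta x_{i-1})$. Uniformly for $|x|\le1$,
$$\partial x_r/\partial x=\beta^r(\mathcal J+O(\beta)).$$
By rotational symmetry, $\mathbb E\mathcal J$ is a negative multiple of $I$. Also, $\mathbb Ex_r$ is parallel to $x$ and vanishes at $x=0$. For a fixed small $\beta$ we get $\mathbb Ex_r=-cx$ for all unit vectors $x$. By Hoeffding's inequality, the normalized sum of polynomially many independent copies approximates $-x$ to any inverse-polynomial accuracy.

For unit vectors $e$ and $u$, we can now compute
$$\mathrm{nrm}\big(\mathrm{nrm}(e+\beta'u)+(-e)\big)=\mathrm{nrm}\big(\Pi_eu+O(\beta')\big),$$
using $-e$ to accuracy $\beta'^2$. A bounded number of these operations carries out the Gram–Schmidt process on $n$ fresh inputs. With probability $1-O(\eta^2)$, each input is at distance at least $\eta^2$ from the span of the previously computed vectors. The errors then grow by a factor of at most $\eta^{-C}$, and we take $\beta'$ to be a high power of $\eta$.

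The only other fields that can be small lie on the segments $[u,v]$ and $[v,w]$. A union bound controls them. ∎

### E. Escape from the Antipodal Set

A single agent that joins its population too late could destroy the tuning. The next lemma will rule this out. It allows the field to depend weakly on the agent's own initial state. As in [10], we compare pairs of solutions.

**Lemma 10.** *There are $c_0,C>0$ with the following property. Let $T\ge1$, $\eta T^2\le c_0$, $P\in\mathcal M$ and $\mathcal B\subset\mathcal M$. For each $x\in\mathcal B$, let $S_x$ solve $\dot S=\Pi_SH_x(t)$ from $x$, and suppose that it is not captured by $P$ at time $T$. Suppose also that on $[0,T]$,*
$$|H_x-P|\le\eta,\qquad|H_x(t)-H_{x'}(t)|\le\eta e^t|x-x'|.$$
*Then $\mathcal B$ has measure at most $Ce^{-T/2}$.*

*Proof.* We may take $T$ large and $\eta=c_0/T^2$. Define $D_x$ and $A_x$ as before (2). Then $\dot D_x=A_xD_x+O(\eta)$, and $\mathrm{sym}A_x\succeq0$. Put $T'=T/2$. By (2), there is a unit vector $v_x$ with $|D_x(T')v_x|\le C\eta$. Integrating backwards gives $|D_xv_x|\le C\eta T$ on $[0,T']$.

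Consider the solutions of $\dot w=-A_x^\top w$ with $D_x(T')^\top w(T')=0$. They form a space of dimension at least $n-p\ge2$. Choose one, $w_x$, such that $w_x(0)$ is a unit vector orthogonal to $xv_x$.

The norm $|w_x|$ is nonincreasing, and $\frac d{dt}(D_x^\top w_x)=O(\eta|w_x|)$. Thus $|D_x^\top w_x|\le C\eta T|w_x|$. Since
$$\tfrac d{dt}|w_x|^2=-2|w_x|^2+\langle D_x^\top w_x,S_x^\top w_x\rangle,$$
we obtain $|w_x(t)|\le Ce^{-t}$.

For $x,x'\in\mathcal B$, put $\Delta=S_{x'}-S_x$. By (1), $|\Delta|\le Ce^t|x-x'|$. Moreover,
$$\dot\Delta=A_{x'}\Delta+(A_{x'}-A_x)D_x+O(\eta e^t|x-x'|).$$
Hence $\frac d{dt}(w_{x'}^\top\Delta v_x)=O(\eta T|x-x'|)$. Integration over $[0,T']$ gives
$$|w_{x'}(0)^\top(x'-x)v_x|\le Cc_0|x-x'|+Ce^{-T/2}.$$

Split $\mathcal B$ into a bounded number of pieces on which $x$, $v_x$ and $w_x(0)$ vary by less than a small constant. Take $v,w$ from one point of a piece, and put $\ell(x)=w^\top xv$. The orthogonality condition gives $|\Pi_x(wv^\top)|^2\ge\frac12$ at that point, so $|\nabla\ell|\ge\frac12$ nearby. On the piece, for small $c_0$,
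$$|\ell(x)-\ell(x')|\le\tfrac1{10}|x-x'|+Ce^{-T/2}.$$
Each local gradient line of $\ell$ therefore meets the piece in a set of diameter $O(e^{-T/2})$. Fubini's theorem completes the proof. ∎

### F. Populations

Consider a network whose nodes $v$ are assigned to layers $l(v)\in\{0,\dots,L\}$. Links may join any two nodes. Suppose that the number of nodes, the integer masses $\mu_v$ and the weights $a_{vw}$ are at most $R$. Put
$$\gamma=R^{-A},\quad f=R^{-B},\quad M=R^{B'},\qquad\lambda_0=1,\quad t_l=R^3/\lambda_l^2,\quad\lambda_{l+1}=\gamma/t_l.$$
Here $A$ is large in terms of $L$, and $B$ is large in terms of $A$. The integer $B'$ is any that is large enough in terms of $B$. Finally, the integer $R$ is large in terms of all of these.

Replace node $v$ by a population of $\mu_vM$ agents of mass one. Use the weight $\lambda_{l(v)}/(\mu_vM)$ inside this population, and the weight $fa_{vw}/(\mu_v\mu_wM)$ between populations $v$ and $w$. Write $\bar S_v$ for the mean of population $v$. All its agents feel the same field
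$$H_v=\lambda_{l(v)}\bar S_v+\frac f{\mu_v}\sum_wa_{vw}\bar S_w.\tag{9}$$

For a configuration $\hat S$ of the nodes, put
$$h_v=\sqrt M\,\bar S_v(0)\ \text{ if }l(v)=0,\qquad h_v=\sum_{l(w)<l(v)}a_{vw}\hat S_w\ \text{ otherwise}.$$
Call $\hat S$ *consistent* with the initial state if for each $v$ there is an $s_v\in[1/R,R]$ with $|h_v-s_v\hat S_v|\le\gamma$.

**Lemma 11.** *Outside a set of initial states of probability $e^{-R}$, the following holds for every consistent $\hat S$. There is a solution $\tilde S$ of (4) for the network of nodes, with $|\tilde S_v(0)-\hat S_v|\le1/R$, such that every agent of population $v$ is within $1/R$ of $\tilde S_v(f(t-t_L))$ for all $t\ge t_L$.*

*Proof.* By standard concentration inequalities, we may assume that $|\bar S_v(0)|\le RM^{-1/2}$ for all $v$. We may also assume that each initial empirical measure is within $M^{-c}$ of the uniform measure in the Wasserstein distance $\mathcal W_1$.

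Put $t_{-1}=0$, $\gamma_{-1}=\gamma$ and $\gamma_l=(R^C\gamma_{l-1})^c$. These constants will not depend on $A$, so we can arrange that $\gamma_L\le R^{-2}$. We prove by induction on $l$ that, on $[t_l,t_L]$, each population $v$ of layer $l$ has diameter at most $e^{-R^2}$ and lies within $\gamma_l$ of $\hat S_v$.

Up to time $t_l$, the populations of later layers hardly move. Indeed, (9) and Gronwall's inequality bound their means by
$$CRM^{-1/2}+CfR^2t\,\max_{l(w)\le l}\ \sup_{[0,t]}|\bar S_w|,\tag{10}$$
and their agents move by at most $f^{0.9}$.

Fix $v$ in layer $l$, put $P=\hat S_v$, and drop the index $v$. Measure time from $t_{l-1}$ in units of $1/\lambda_l$, and measure fields in units of $\lambda_l$.

*Step 1: most of the population approaches $P$.* Put $s=s_v/\sqrt M$ if $l=0$, and $s=fs_v/(\lambda_l\mu_v)$ otherwise. Let
$$y(t)=\min(1,se^{\kappa t}),\qquad t_*=\kappa^{-1}\log(1/s),\qquad k(t)=sP+\bar S(t)-\bar S(0).$$
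Consistency, the induction hypothesis and (10) give
$$|H-k|\le\delta_ly,\qquad\delta_l=R^C\gamma_{l-1}.$$
For the links within the layer we have used $|\bar S_w|\le Cy_w\le R^Cy$. The estimate below proves this bound for all $w$ in the layer simultaneously, so a continuity argument justifies it.

Compare with the mean-field solution $\dot S^\circ=\Pi_{S^\circ}k^\circ$, where $k^\circ=sP+\mathbb ES^\circ$ and $S^\circ(0)$ is uniform. By symmetry under the stabilizer of $P$, the field $k^\circ$ is a multiple of $P$. Thus $S^\circ$ follows the flow of $\Pi_SP$ in a new time $\vartheta$.

Here $\dot\vartheta=s+\mathfrak m(\vartheta)$, where $\mathfrak m=\langle\mathbb ES^\circ,P\rangle/p$ is increasing and equals $\kappa\vartheta+O(\vartheta^2)$. It follows that $cy\le|k^\circ|\le Cy$. Also $\vartheta\le Cy$ before $t_*$, and $\vartheta\ge c(t-t_*)$ afterwards. The set where $S+P$ loses rank is a proper algebraic subset of $\mathcal M$, so $\mathbb P(\sigma\le r)\le Cr^c$ for uniform $S$. By (2),
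$$\mathbb E|S^\circ-P|\le Ce^{-c(t-t_*)}.$$

Following Dobrushin [19], couple the empirical measure to the law of $S^\circ$ at time $0$. Let $d(t)$ be the mean distance under this coupling, so that $d(0)\le\delta_l$. Put $e=|k-k^\circ|/y$. We have $\dot k=\bar\Pi H$, where the population average $\bar\Pi$ of the projections equals $\kappa I+O(y+d)$. For $t\le t_*$ this gives
$$\dot e\le C(y+d)e+C\delta_l+C_1d,\qquad\dot d\le Cy(e+d+\delta_l).$$
Apply Gronwall's inequality to $e+C_1(1+t_*-t)d$, in whose derivative the term $C_1d$ cancels. Since $\int_0^{t_*}(1+t_*-t)y\,dt\le C$, we obtain $e+d\le C\delta_l\log M$.

After $t_*$, the errors grow at most like $e^{C(t-t_*)}$. At time $t_*+c\log(1/\delta_l)$, the mean distance of the agents from $P$ is therefore at most $\delta_l^c$.

*Step 2: concentration persists.* The variance $p-|\bar S|^2$ has derivative at most $f^{0.9}$. Since $\Pi_SS=0$, the speed $|\dot{\bar S}|$ is at most the square root of the variance plus $f^{0.9}$. Suppose that the mean distance from some point of $\mathcal M$ is at most $\eta$, where $\eta\ge f^{1/2}$. Then it stays below $C(1+T)\sqrt\eta$ for any further time $T\le f^{-0.1}$.

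*Step 3: concentration improves.* Let $T_1=c\log(1/f)$. By Step 2, the field remains within $\delta_l^c$ of $P$ for the next $2T_1$ units of time.

Transport the uniform measure by the actual field of the population. At the end of Step 1, the flow map and its inverse have Lipschitz constants at most $\exp(C\int|H|)\le\delta_l^{-C}$. Apply Lemma 10 with a field that does not depend on $x$. It shows that all but a mass $\delta_l^{-C}e^{-T_1/2}$ is captured after time $T_1$. The captured part contracts by $e^{-T_1/2}$ in a further time $T_1$.

Meanwhile, the $\mathcal W_1$ distance to the empirical measure has grown to at most $f^{0.9}\delta_l^{-C}e^{CT_1}$. The agents are thus within mean distance $f^c$ of a point that lies within $\delta_l^c$ of $P$. This happens before time $R$ in every population of the layer. By Step 2 it remains true, with a smaller $c$, until the original time $t_l$.

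*Step 4: no agent is left behind.* Put $\eta=f^c$ and $T=R^2/\lambda_l$. Call a solution *good* if two conditions hold on $[R,R+T]$. Every population of layer $l$ stays within mean distance $\eta$ of some fixed point of $\mathcal M$, and every earlier population has diameter at most $f$. We have shown that our solution is good.

Fix an agent $j$ in layer $l$, and fix the states of all other agents at time $R$. Let $P'$ be a point of $\mathcal M$ nearest to the mean of the other agents in its population. Let $\mathcal B$ be the set of states of $j$ for which the solution is good, but $j$ is not captured by $P'$ at time $R+T$.

For two such solutions, sum (1) over a population of layer $l$. All but a fraction $2\sqrt\eta$ of its agents have $\mathrm{sym}(S_i^\top H)\succeq(1-C\sqrt\eta)I$ in both solutions. Call these agents regular. The others have $\mathrm{sym}(S_i^\top H)\succeq-(1+C\eta)I$. By the Cauchy–Schwarz inequality,
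$$\sum_i\langle\Delta_i,\bar\Delta\rangle\le2\sum_{\rm regular}|\Delta_i|^2+4\sqrt\eta\sum_{\rm others}|\Delta_i|^2.$$
This population therefore contributes at most $(1+C\sqrt\eta)\sum|\Delta_i|^2$.

The same bound holds for later populations, because their rates are small. Earlier populations contribute a rate of at most $f^{0.9}$, because their diameters are small, and so do the links between populations.

Since $\sqrt\eta\,T^2\to0$, the Euclidean distance between the two solutions after time $t\le T$ is at most $Ce^t$ times its initial value. The fields on $j$ differ by at most $CM^{-1/2}$ times this distance. Lemma 10 shows that $\mathcal B$ has measure at most $Ce^{-T/2}$.

In the original time, the vector field on $\mathcal M^N$ has Lipschitz constant $O(1)$, and its divergence has Lipschitz constant $O(N)$. By Liouville's formula, the logarithm of the density at time $t$ is $CNe^{Ct}$-Lipschitz. The conditional density of one agent given the others is therefore at most $(CNe^{Ct})^C$. Here $t\le2R/\lambda_l$, so this is at most $\exp(CR/\lambda_l)$. A union bound shows that a good solution leaves some agent uncaptured with probability at most $e^{-cR^2}$.

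Once all its agents are captured, a population contracts at rate $\lambda_l/2$ in the original time. By (1) and (9) it does so forever. Its diameter at $t_l$ is at most $e^{-R^2}$, and it moves by at most $f^{0.9}$ between $t_l$ and $t_L$. This completes the induction.

After $t_L$, choose one agent from each population. These agents solve (4), slowed down by the factor $f$, up to an error $Ce^{-R^2}e^{-\lambda_L(t-t_L)/2}$. The Lipschitz constant of that equation is at most $fR^C$, which is much smaller than $\lambda_L$. Now apply (3). ∎

### G. Proof of Theorem 5

Let $K$ be large and take the core of Section III-C. Every scale chosen below lies between $K^{-C}$ and $K^C$, and is independent of $\theta$.

Choose $\eta\le1/K$ so small that errors of $C\eta$ at each node of $gS^*$, for $g\in\mathsf G$, have two properties. They leave $(z,b)$ within $\epsilon_0/20$ of $x_0$. They also leave the auxiliary nodes well inside a neighborhood of their minimizer on which the energy is strongly convex.

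*The source.* If $p=1$, the *source* is the circuit of Lemma 9. If $p\ge2$, it has one node in layer $0$ for each point of $\mathcal Z$, with that point as its intended value, and these nodes are its outputs. Let $R_1$ bound the size and weights of the source.

Place the core, except for the hub, in one layer after the source. Place the hub in the last layer. The number of layers does not depend on $K$. For small $\nu_1$ and much smaller $\nu_2$, add these links:

- Multiply the links inside the source by $\nu_2$.
- For each core node $v$ other than the hub, write $S_v^*$ as a nonnegative combination of the intended outputs, $\pm e_i$ or $\mathcal Z$. Link $v$ to the outputs with $\nu_2$ times these coefficients.
- Link every source node to the hub with weight $\nu_1$.

If $p=1$, let $\hat S$ be the values that this layered network computes as a circuit. With probability at least $1-\eta$, the core values are within $C\eta$ of some $gS^*$. If $p\ge2$, let $\hat S$ consist of $\mathcal Z$ and $S^*$. Every field $h_v$ after layer $0$ is then an exact positive multiple of $\hat S_v$. For the hub, this uses that $\mathcal Z$ sums to zero.

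*The hub.* Let $P^\dagger\in\mathcal M$ be the point toward which the frame, at its values in $\hat S$, pulls the hub. We need the least singular value of $\hat S_v+P^\dagger$ to be at least $\eta_1=\eta/R_1$ for every source node $v$.

If $p\ge2$, then $P^\dagger=S^\dagger$, and a fixed generic $S^\dagger$ will do. If $p=1$, the map $S^\dagger\mapsto P^\dagger$ is $C^1$-close to $g$. A uniform $S^\dagger$ thus gives $P^\dagger$ a bounded density. By Fubini's theorem, some fixed $S^\dagger$ works with probability $1-O(\eta)$. Choose $\nu_1$ so that $R_1\nu_1$ is much smaller than $\eta_1$.

*Separation of time scales.* Multiply the masses of $X$ and $F$ by a large integer $\Lambda$, and give all other nodes mass one. For $\nu_2=0$, the light nodes have a nondegenerate minimizer at which the source nodes coincide with the hub. The reduced energy is unchanged up to a constant. A sufficiently small $\nu_2$, and any still weaker links, perturb it negligibly.

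Let $x=(z,b)$, and let $a$ be normal coordinates about this minimizer. Modulo $\mathsf G$ and in the slow time, (4) reads
$$\dot x=\mathcal F(x,a),\qquad\dot a=-\Lambda\,\Gamma(x,a)+\Gamma'(x,a),\qquad\Gamma(x,0)=0.$$
There is an $R_2\le K^C$, independent of $\Lambda$ and $\nu_2$, with the following property. For $x$ within distance $1$ of $\Omega$ and $|a|\le1/R_2$, the three maps have $C^6$ norms at most $R_2$, and $\mathrm{sym}\,\partial_a\Gamma\succeq I/R_2$.

We use Fenichel's theorem [20] in the following form. If $\Lambda\ge R_2^C$, such a system has a locally invariant graph $a=h(x)$ over $\Omega$ with $\|h\|_{C^5}\le R_2^C/\Lambda$. The graph depends continuously on parameters and attracts at rate $\Lambda/2R_2$.

To check that the constants are polynomial, cut $\mathcal F$ off outside a neighborhood of $\Omega$. The invariance equation
$$Dh\,\mathcal F(x,h)=-\Lambda\Gamma(x,h)+\Gamma'(x,h)$$
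first gives $|h|\le R_2^2/\Lambda$. Differentiate it $j$ times. Along solutions, $D^jh$ is damped at rate $\Lambda/R_2-R_2^C$, and by induction it is forced by at most $R_2^C$.

For large $\Lambda$, the fields $\mathcal F_\theta(x)=\mathcal F(x,h(x))$ thus satisfy the hypotheses of Lemma 7.

Let $R\le K^C$ bound the resulting network, as well as the norms of the fields $h_v$ after layer $0$ and their reciprocals. Take $\gamma$ from Section III-F. Add the weight $\gamma/R^2$ to every pair of nodes. This makes the graph complete and changes each $h_v$ by less than $\gamma$. Now fix $\theta$ by Lemma 7.

*Reaching the chain of saddles.* Consider a solution of (4) that starts within $1/R$ of $\hat S$. During a time polynomial in $R_2$, the heavy nodes move by at most $R_2^C/\Lambda$. Treat this motion, the links scaled by $\nu_2$, and the added weights $\gamma/R^2$ as disturbances. Our choices make them smaller than a high power of $1/R_2$.

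The auxiliary nodes of the gadgets approach their minimizer exponentially, by strong convexity. The hub stays within $O(R_1\nu_1)$ of $P^\dagger$, so by (2) every source node is captured. Let $d_0$ and $d_1$ be the distances from $P^\dagger$ of the hub and of the farthest source node. Up to the disturbances, (1) then gives
$$\dot d_0\le-d_0/2+R_1\nu_1d_1,\qquad\dot d_1\le\nu_1(d_0-d_1/2).$$
Both distances decay exponentially.

The solution therefore reaches $|a|\le1/(2R_2)$ with $x$ almost unchanged. By (3), it then follows a solution on the invariant graph that starts within $\epsilon_0/10$ of $x_0$. By Lemma 7, the frame remains within $O(\tau)$ of $\mathsf GF^*$ for time at least $(3/2)^K$.

*The network of agents.* Replace the nodes by populations as in Section III-F. The vectors $h_v=\sqrt M\,\bar S_v(0)$ in layer $0$ are independent. By the multivariate Berry–Esseen theorem [21], the probability that one of them lies in a given ball differs by $O(M^{-1/2})$ from that for a fixed nondegenerate Gaussian.

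If $p=1$, their directions are exactly uniform, and we use them as the inputs of the circuit. Their norms all lie in $[1/R,R]$ with probability $1-O(1/R)$. Hence $\hat S$ is consistent and has the required properties with probability $1-O(1/K)$.

If $p\ge2$, consistency requires a bounded number of these vectors to lie in prescribed balls of radius $\gamma$. This has probability at least $R^{-C}$, where $C$ does not depend on $B'$. In both cases, the exceptional probability $e^{-R}$ in Lemma 11 is negligible.

All weights between agents lie in $[R^{-C}/M,\,1/M]$, again with $C$ independent of $B'$. Since $N\ge M=R^{B'}$, we can choose $B'$ so that the ratio of the weights is at most $N^\varepsilon$ and the probability for $p\ge2$ is at least $N^{-\varepsilon}$. We still have $N\le K^C$, now with a larger $C$.

Let $\mathcal V_k$ be the union of the populations of the copies of $Y_k$ in the frame. The frame carries a fraction $1-o(1)$ of the mass, so these groups contain at least $(1-\varepsilon)N$ agents.

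Finally, rescale the weights so that the smallest is $1$. This divides time by a factor between $M$ and $N^2$. By Lemma 11, the pattern is displayed from time $t_L/M\le1$ until time $(3/2)^K/N^2\ge\exp(N^c)$. Letting $K\to\infty$ gives infinitely many values of $N$. ∎

## IV. Conclusions

On every $\mathsf{St}(p,n)$ with $p\le n-2$, almost global synchronization is compatible with an expected synchronization time of $\exp(N^c)$ from uniform initial states. This already occurs on complete graphs with weights in $[1,N^\varepsilon]$. On spheres the delay has probability tending to one, and the network can spend it in any prescribed pattern. A time bound for the protocol therefore needs information beyond connectivity, polynomial bounds on the weights, and negative curvature at the saddles.

Two questions remain open. For $p\ge2$ we obtain probability $N^{-\varepsilon}$ rather than $1-o(1)$, because Lemma 9 concerns spheres and Lemma 11 requires fields close to multiples of points of $\mathcal M$. Also, the weights come from a fixed-point argument that solves $O(K)$ equations exactly. The theorem says nothing about unweighted graphs or randomly perturbed weights, for which a polynomial bound may still hold.
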